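# Exact stability conditions for homogeneous time delay systems under classes of quasi-periodic perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous time delay system of degree $\mu>1$, asymptotically stable in the absence of delay, is perturbed by a term $B(t)Q$ of order $\sigma>1$, where $B$ is a quasi-periodic matrix with zero mean. For every vector of at least two independent frequencies and every smoothness class, we give a necessary and sufficient condition for all matrices of the class to preserve Lyapunov stability, and another one for asymptotic stability. Necessity is proved in dimension at least two, for every homogeneous $Q$ that satisfies a smoothness and rank condition at one point. For $(\mu+1)/2<\sigma<\mu$ the two conditions differ. For smooth $B$, asymptotic stability is governed by the ordinary Diophantine exponent of the frequencies, and Lyapunov stability by the uniform one. In this range, a smooth perturbation with two frequencies can destroy attractivity but never stability, whereas an analytic one with three frequencies can cause instability.

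## I. Introduction

When the linear part of a system vanishes, its stability is sought in the homogeneous terms of lowest degree. Small solutions then move slowly, which has two consequences. Constant delays do not destroy asymptotic stability, and oscillating perturbations may be harmless even when their order is lower than that of the system. These facts were established with Lyapunov and Razumikhin functions in [1]–[3]. Lyapunov–Krasovskii functionals serving the same purposes were built in [4], [5], and distributed delays were treated in [6].

Following [2], [3], [5], we consider the system
$$\dot x(t)=f(x(t),x(t-h))+B(t)Q(x(t),x(t-h)).\tag{1}$$
Here $x\in\mathbb R^n$, $h\ge0$, and $B$ is a bounded continuous $n\times m$ matrix. We always assume the following.

**(A1)** The function $f$ is locally Lipschitz and homogeneous of degree $\mu>1$, and the system $\dot x=f(x,x)$ is asymptotically stable.

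**(A2)** The function $Q$ is of class $C^1$, and $\|Q(z)\|\le C\|z\|^\sigma$, $\|DQ(z)\|\le C\|z\|^{\sigma-1}$ on $\mathbb R^{2n}$, where $\sigma>1$.

Under slightly stronger smoothness of $f$, the known result reads as follows.

**Theorem 1** ([2], [3], [5]). *The trivial solution of (1) is asymptotically stable in each of two cases:*

*(a) $\int_0^tB$ is bounded and $\sigma>(\mu+1)/2$;*

*(b) $T^{-1}\int_t^{t+T}B\to0$ as $T\to\infty$, uniformly in $t\ge0$, and $\sigma\ge\mu$.*

The integral of a quasi-periodic matrix with zero mean may be unbounded, even if the matrix is analytic. For such perturbations, Theorem 1 is silent in the whole range
$$(\mu+1)/2<\sigma<\mu.\tag{2}$$
Our purpose is to find out whether stability is actually lost in this range, and when. Theorem 3 gives one exact condition for all matrices with prescribed frequencies and smoothness to preserve Lyapunov stability, and another for asymptotic stability. The conditions depend on the system only through $\mu$ and $\sigma$. They are sufficient under (A1), (A2). They are necessary for every system that also satisfies the next assumption.

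**(A3)** The dimension is $n\ge2$, and $G(x)=Q(x,x)$ is homogeneous of degree $\sigma$. Near some point $x_*\ne0$ the function $G$ is of class $C^3$, and $\operatorname{rank}DG(x_*)=n$.

Under (A1)–(A3) and (2), the consequences for perturbations with zero mean are the following.

- All $C^\infty$ perturbations with frequency vector $\omega$ preserve asymptotic stability if and only if the ordinary Diophantine exponent of $\omega$ is finite. They all preserve Lyapunov stability if and only if its *uniform* Diophantine exponent is finite.
- All two-frequency perturbations of Hölder–Zygmund smoothness $r$ preserve Lyapunov stability, whatever the frequencies, if and only if
$$\sigma\ge\frac{(r+1)\mu+r}{2r+1}.\tag{3}$$
As $r$ grows from $0$ to $\infty$, this bound moves from that of case (b) to that of case (a).
- With three or more frequencies, analytic perturbations can make the trivial solution unstable.

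In particular, the trivial solution may be stable without being attractive. Functionals with a negative definite derivative, such as those of [5], cannot cover this regime, so we work directly with the solutions.

Several of our tools are classical. That rescaling a homogeneous system produces fast oscillations is used, for instance, in [7]. The dyadic estimate of Lemma 2 follows Young [8] and Davie [9]. The generation of Lie brackets by fast oscillations goes back to Kurzweil and Jarník [10], and we justify it by Lyons' theorem [11], [12]. The arithmetic difference between two and three frequencies was found by Khintchine. It also appears in the work of Kozlov and Moshchevitin on integrals of quasi-periodic functions, see [13], and in Yoccoz's counterexample to the Denjoy–Koksma inequality on the two-torus [14]. For instability caused by small divisors in Hamiltonian systems, see [15].

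Section II collects definitions and a continuity lemma. Sufficient conditions are obtained in Section III, and harmful perturbations are built in Section IV. The criteria are proved in Section V and applied to an example in Section VI.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_t$ for the segment of a solution on $[t-h,t]$, and $\|x_t\|_h$ for its supremum norm. The letter $C$ denotes constants that may change from line to line. Put
$$\nu=\sigma-1,\qquad\theta=\frac{\sigma-1}{\mu-1},$$
so that (2) means $1/2<\theta<1$. For $\delta,T>0$, the function $y(\tau)=x(T\tau)/\delta$ satisfies
$$\dot y=T\delta^{\mu-1}f(y,y_h)+T\delta^{\nu}B(T\tau)Q_\delta(y,y_h),\tag{4}$$
where $y_h(\tau)=y(\tau-h/T)$ and $Q_\delta(z)=\delta^{-\sigma}Q(\delta z)$. On bounded sets, $Q_\delta$ is bounded and Lipschitz uniformly in $\delta$.

### A. Classes of perturbations

A *frequency vector* is a vector $\omega\in\mathbb R^d$, $d\ge2$, with rationally independent components. With $|k|=\max_i|k_i|$, define
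$$K(T)=\min\{|k|:\ k\in\mathbb Z^d\setminus\{0\},\ |k\cdot\omega|\le1/T\}.$$
This step function is nondecreasing, left-continuous and unbounded. The ordinary and uniform Diophantine exponents of $\omega$ are
$$w(\omega)=\limsup_{T\to\infty}\frac{\log T}{\log K(T)},\qquad\hat w(\omega)=\liminf_{T\to\infty}\frac{\log T}{\log K(T)}.$$

A *gauge* is a positive nonincreasing function $\rho$ on $(0,\infty)$ that tends to zero at infinity. The class $\mathcal B(\omega,\rho)$ consists of all $n\times m$ matrices $B(t)=F(\omega t)$, where $F$ has zero mean on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and has the following property. For some $C,c>0$ and every integer $\ell\ge1$, the function $F$ is uniformly within $C\rho(c\ell)$ of a trigonometric polynomial with harmonics $|k|<\ell$.

By the Jackson–Bernstein theorems [16], the gauge $\rho(x)=x^{-r}$ gives the Hölder–Zygmund class $\mathcal C^r$, which is the usual Hölder class for noninteger $r$. The gauge $e^{-x}$ gives the real analytic functions. The gauges decreasing faster than every power give, together, the class $C^\infty$.

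The criteria are expressed through the function
$$J_c(T)=T^{1-2\theta}\int_0^T\alpha(s)^2ds,\qquad\alpha(s)=\rho(cK(s)),\quad c>0.\tag{5}$$
Note that $\alpha$ is positive, bounded, nonincreasing, and tends to zero.

### B. A continuity lemma

Let $X_0,X_1,X_2$ be $C^3$ vector fields, bounded together with their derivatives up to order three, and let $Z=(DX_2)X_1-(DX_1)X_2$. On an interval $[\tau_0,\tau_1]$ of length at most $L$, consider
$$\dot y=\sum_{i=0}^2u_i(\tau)X_i(y)+v(\tau),\tag{6}$$
$$\dot{\bar y}=u_0(\tau)X_0(\bar y)+S(\tau)Z(\bar y),\tag{7}$$
with continuous $u_i,v,S$. For $s\le t$, put $U^i_{st}=\int_s^tu_i$ and $U^{ik}_{st}=\int_s^tU^i_{s\tau}u_k(\tau)d\tau$.

**Lemma 1.** *In both statements below, the constants depend only on $C_0$, $L$ and the fields.*

*(i) Let $|U^0_{st}|\le C_0$ and $|S|\le C_0$. Then the solution of (7) has bounded first and second derivatives in the initial value, and is Lipschitz in $(U^0,S)$ for the supremum norms.*

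*(ii) Let $|U^i_{st}|\le C_0(t-s)^{1/2}$, $|U^{ik}_{st}|\le C_0(t-s)$ for $i<k$, and $|S|\le C_0$. For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If*
$$\|v\|,\quad|U^1_{st}|,\quad|U^2_{st}|,\quad|U^{01}_{st}|,\quad|U^{02}_{st}|,\quad\Bigl|U^{12}_{st}-\int_s^tS\Bigr|\tag{8}$$
*never exceed $\varepsilon'$, then solutions of (6) and (7) with the same initial value differ by at most $\varepsilon$.*

*Proof.* (i) Let $\Phi_a$ be the flow of $X_0$. The Doss–Sussmann substitution [17] $\bar y=\Phi_a(\tilde y)$, $a=U^0_{\tau_0\tau}$, gives
$$\dot{\tilde y}=S\,(D\Phi_a(\tilde y))^{-1}Z(\Phi_a(\tilde y)).$$
For $|a|\le C_0$, the factor multiplying $S$ is bounded with its derivatives in $(a,\tilde y)$ up to order two. The claim follows from Gronwall's inequality.

(ii) We use Lyons' theorem in the form [12, Theorem 8.5]. For $C^3$ fields bounded as above, the solution of a rough differential equation is a Lipschitz function of the driving rough path on every set where the quantity
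$$\max_i\sup_{s<t}\frac{|U^i_{st}|}{(t-s)^{2/5}}+\max_{i,k}\sup_{s<t}\frac{|U^{ik}_{st}|}{(t-s)^{4/5}}$$
is bounded. The distance between two rough paths is this quantity evaluated on their difference.

Regard the components of $v$ as additional inputs multiplying constant fields. Then (6) is driven by the iterated integrals of its inputs. Equation (7) is driven by the rough path whose only nonzero entries are $U^0$, $U^{00}$ and $\bar U^{12}_{st}=-\bar U^{21}_{st}=\int_s^tS$. Indeed,
$$\bar y(t)-\bar y(s)=U^0_{st}X_0(\bar y(s))+\bar U^{12}_{st}Z(\bar y(s))+O((t-s)^2),$$
and $U^{00}_{st}=O((t-s)^2)$.

The identity $U^{ik}+U^{ki}=U^iU^k$ controls the entries that are not bounded directly. The two rough paths thus differ by at most $C\min\{\varepsilon',(t-s)^{1/2}\}$ at the first level, and by at most $C\min\{\varepsilon',t-s\}$ at the second. Their distance is therefore at most $C(\varepsilon')^{1/5}$. ∎

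## III. Estimates for the solutions

This section does not use (A3). For any bounded continuous $B$, define
$$W(T)=\sup_{t\ge0,\ 0\le s\le T}\Bigl\|\int_t^{t+s}B\Bigr\|,\qquad J_B(T)=T^{1-2\theta}\int_0^T\frac{W(s)^2}{s^2}ds.$$
The function $W$ is nondecreasing and subadditive.

**Lemma 2.** *Let $\dot y=g(\tau)+\hat B(\tau)\hat G(y)$, where $\hat B$ is bounded and $\|g\|\le C_0$. Let $\hat G$ be bounded by $C_0$ and $C_0$-Lipschitz on the range of $y$. Suppose that $\|\int_s^t\hat B\|\le\hat W(t-s)$, where $\hat W$ is nondecreasing and subadditive, and that*
$$\eta^2=\int_0^1\hat W(s)^2s^{-2}ds\le1.$$
*Then $\|\int_s^t\hat B\hat G(y)\|\le C\eta$ for $0\le t-s\le1$, where $C$ depends only on $C_0$.*

*Proof.* Put $W_j=\hat W(2^{-j})$. Since $\hat W\ge W_j/2$ on $[2^{-j-1},2^{-j}]$, we have $\sum_{j\ge0}2^jW_j^2\le4\eta^2$. By the Cauchy–Schwarz inequality, $\sum_{j\ge0}W_j\le3\eta$. Define
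$$E_{st}=\int_s^t\hat B(\tau)\bigl(\hat G(y(\tau))-\hat G(y(s))\bigr)d\tau,\qquad E_j=2^j\sup_{0\le t-s\le2^{-j}}\|E_{st}\|.$$
As $y$ is Lipschitz, $E_j\to0$. If $u$ is the midpoint of an interval $[s,t]$ of length at most $2^{1-j}$, then
$$E_{st}=E_{su}+E_{ut}+\Bigl(\int_u^t\hat B\Bigr)\bigl(\hat G(y(u))-\hat G(y(s))\bigr),$$
$$\|y(u)-y(s)\|\le C_02^{-j}+C_0W_j+2^{-j}E_j.$$
Hence
$$E_{j-1}\le(1+C_0W_j)E_j+C_0^2(W_j+2^jW_j^2).$$
Iteration gives $E_0\le e^{3C_0\eta}C_0^2(3\eta+4\eta^2)$. The required integral is at most $C_0W_0+E_0$. ∎

**Lemma 3.** *Let $\theta>1/2$. There are $H,L,\delta_0,j_0>0$ with the following property. Let $\delta\le\delta_0$, $T=\delta^{1-\mu}$ and $J_B(T)\le j_0$. Then, for every $t_0\ge0$, the inequality $\|x_{t_0}\|_h\le\delta$ implies*
$$\|x(t)\|\le H\delta\ \text{ on }[t_0,t_0+LT],\qquad\|x_{t_0+LT}\|_h\le\delta/2.$$

*Proof.* By homogeneity, the system $\dot{\bar y}=f(\bar y,\bar y)$ is globally asymptotically stable. Choose $H$ and an integer $L$ such that its solutions with $\|\bar y(0)\|\le2$ satisfy $\|\bar y\|\le H-1$ for $\tau\ge0$ and $\|\bar y\|\le1/4$ for $\tau\ge L-1$.

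Shift $t_0$ to zero and use (4), where now $T\delta^{\mu-1}=1$ and $T\delta^\nu=T^{1-\theta}$. As long as $\|y\|\le H$, we have $\|\dot y\|\le C(1+T^{1-\theta})$. Thus, for large $T$, we get $\|y\|\le2$ on $[0,h/T]$. For $\tau\ge h/T$,
$$\dot y=f(y,y)+v(\tau)+T^{1-\theta}B(T\tau)Q_\delta(y,y),\qquad\|v\|\le C(1+T^{1-\theta})^2/T.$$
The bound on $v$ tends to zero as $T\to\infty$, because $\theta>1/2$.

Lemma 2 applies with $\hat W(s)=T^{-\theta}W(Ts)$, for which $\eta^2=J_B(T)$. So the integral of the last term over any interval of length at most $L$ is at most $CL\sqrt{j_0}$. Let $\bar y(h/T)=y(h/T)$. For small $\delta_0$ and $j_0$, Gronwall's inequality gives $\|y-\bar y\|\le1/4$, as long as $\|y\|\le H$ and $\tau\le L$. Hence $\|y\|$ does not reach $H$ on $[0,L]$. If moreover $2h/T\le1$, then $\|y\|\le1/2$ on $[L-h/T,L]$. ∎

**Theorem 2.** *Let (A1), (A2) hold and $\sigma>(\mu+1)/2$. If $\liminf_{T\to\infty}J_B(T)=0$, the trivial solution of (1) is uniformly stable. If $J_B(T)\to0$, it is uniformly asymptotically stable.*

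*Proof.* In the first case, Lemma 3 applies to arbitrarily small values of $\delta$. Using it repeatedly with one such value shows that $\|x_{t_0}\|_h\le\delta$ implies $\|x(t)\|\le H\delta$ for all $t\ge t_0$. In the second case it applies to all small $\delta$, and we use it with $\delta,\delta/2,\delta/4,\dots$ in turn. ∎

**Remark 1.** Theorem 2 contains both cases of Theorem 1. In case (a), $W$ is bounded. In case (b), $W(T)=o(T)$ and $\theta\ge1$.

**Lemma 4.** *If $B\in\mathcal B(\omega,\rho)$, then $J_B\le CJ_c$ for some $C,c>0$.*

*Proof.* Take $c$ from the definition of the class. For a Schwartz function $\chi$, put $\chi_s(t)=s^{-1}\chi(t/s)$. If the Fourier transform of $\chi$ is supported in $[-1,1]$, then convolution with $\chi_s$ annihilates $e^{ik\cdot\omega t}$ for $0<|k|<K(s)$. The polynomials approximating $F$ may be taken with zero mean, at the cost of doubling the error. Therefore $\|B*\chi_s\|\le C\alpha(s)$.

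Choose such a $\chi$ whose transform equals one near zero. Then $\chi_{1/2}-\chi$ has a Schwartz primitive $\tilde\chi$, with transform supported in $[-2,2]$. So $B*\chi_{s/2}-B*\chi_s$ has the primitive $sB*\tilde\chi_s$, whose norm is at most $Cs\alpha(s/2)$ by the same argument. With $T_j=2^{-j}T$, the series
$$B=B*\chi_T+\sum_{j\ge0}(B*\chi_{T_{j+1}}-B*\chi_{T_j})$$
converges uniformly. It gives
$$W(T)\le C\sum_{j\ge0}T_j\alpha(T_j)\le C\int_0^T\alpha.$$
Hardy's inequality $\int_0^T(s^{-1}\int_0^s\alpha)^2ds\le4\int_0^T\alpha^2$ completes the proof. ∎

## IV. Construction of the perturbations

In this section (A3) holds. We look for perturbations of the form
$$B(t)=\sum_{j\ge1}a_j\beta(\lambda_jt),\tag{9}$$
where $\beta$ is a matrix trigonometric polynomial with zero mean. For $R\ge2$, we call the positive sequences $a_j,\lambda_j$ *$R$-lacunary* if
$$a_{j+1}\le a_j/R,\qquad\lambda_{j+1}\le\lambda_j/R,\qquad\lambda_1\le1/R.$$
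The effect of (9) over a time $T$ is measured by
$$\Xi(T)=\Bigl(\sum_ja_j^2\,T\min\{T,1/\lambda_j\}\Bigr)^{1/2}.\tag{10}$$
For $L\ge1$ we have $\sqrt L\,\Xi(T)\le\Xi(LT)\le L\,\Xi(T)$.

### A. The averaged system

After a linear change of variables, $x_*$ is the first basis vector $e_1$. By homogeneity, $G$ is of class $C^3$ in an open cone $\mathcal N\subset\{x_1>0\}$ containing $e_1$. Choose a matrix $\Pi$ with $\Pi\,DG(e_1)=\operatorname{diag}(\sigma,1,\dots,1)$, and put $g=\Pi G$. Euler's identity gives $g(e_1)=e_1$. Hence $g(x)$ and $x_1^\nu x$ have the same values and first derivatives on the ray through $e_1$.

For a parameter $\gamma$, put
$$X_0=(g_1,-\gamma g_2,\dots,-\gamma g_n)^T,\qquad X_1=g_1e_2,\qquad X_2=g_2e_1.$$
Each $X_i$ equals $B_iG$ for a constant matrix $B_i$, and
$$Z=g_1(\partial_2g_2)e_1-g_2(\partial_1g_1)e_2.$$
We apply Lemma 1 only to solutions lying in a compact subset of $\mathcal N$ fixed beforehand. The fields are then understood to be cut off outside a neighbourhood of that set.

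Use the coordinates $\xi=x_1^{-\nu}$, $z=(x_2,\dots,x_n)$. The ray $z=0$ is invariant for (7), and on it
$$\dot\xi=-\nu(u_0+S/\xi).\tag{11}$$
Along a solution on the ray, the derivative of the solution map of (7) is upper triangular, and its $z$-block is diagonal. The diagonal entries are
$$\exp\int\frac{\nu S}{\xi^2},\qquad\exp\int\Bigl(-\frac{\gamma u_0}{\xi}-\frac{\sigma S}{\xi^2}\Bigr),\qquad\exp\int\Bigl(-\frac{\gamma u_0}{\xi}\Bigr),\tag{12}$$
the last one repeated $n-2$ times.

Let $p,q$ be scalar trigonometric polynomials with $p(0)=0$, and let $M$ be a positive integer. Define
$$P_0=p,\qquad P_1(s)=\sqrt{2/M}\,\sin s\,\sin Ms,\qquad P_2(s)=-\sqrt{2/M}\,q(s)\sin s\,\cos Ms,$$
$$\beta=\sum_{i=0}^2P_i'B_i,\qquad\kappa(s)=q(s)\sin^2s.$$

By *rescaling at $T$* we mean using (4) with $\delta=\Xi(T)^{-1/\nu}$. The amplitudes and frequencies become $\hat a_j=a_jT/\Xi(T)$ and $\hat\lambda_j=\lambda_jT$. With $\Lambda_j=\max\{1,\hat\lambda_j\}$, definition (10) reads
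$$\sum_j\hat a_j^2/\Lambda_j=1.\tag{13}$$
Let $N$ be the first index with $\hat\lambda_N\le1$. The *averaged system* is (7) with
$$u_0(\tau)=\sum_{j\le N}\hat a_jp'(\hat\lambda_j\tau),\qquad S(\tau)=\sum_{j\le N}\frac{\hat a_j^2}{\hat\lambda_j}\kappa(\hat\lambda_j\tau).\tag{14}$$

**Lemma 5.** *Fix $\gamma,p,q$, a compact set $\mathcal K\subset\mathcal N$, and $L,H,\varepsilon>0$. There are $M$ and $R_0$ such that the following holds for all $R\ge R_0$ and all $R$-lacunary sequences.*

*Rescale at some $T\ge1/\lambda_1$ with $\Xi(T)\ge RT^\theta$. Let $I=[\tau_0,\tau_1]$ have length at most $L$, and suppose that $I\subset[-L,0]$ or $\hat\lambda_N=1$. Let $y$ be a rescaled solution of (1), (9) that starts from a constant initial function at a time not later than $\tau_0$, with $\|y\|\le H$ up to $\tau_0$.*

*If the solution $\bar y$ of the averaged system with $\bar y(\tau_0)=y(\tau_0)$ stays in $\mathcal K$ on $I$, then $y$ exists on $I$ and $\|y-\bar y\|\le\varepsilon$ there.*

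*Proof.* Decreasing $\varepsilon$ and increasing $H$, we may assume that the closed $2\varepsilon$-neighbourhood of $\mathcal K$ lies in $\mathcal N$ and in the ball of radius $H$. By continuation, it suffices to prove the bound on any interval $[\tau_0,\tau']\subset I$ on which $\|y-\bar y\|\le2\varepsilon$. We check the hypotheses of Lemma 1(ii). Constants $C$ do not depend on $M,R,T$ or the sequences, while $C_M$ may depend on $M$.

*The remainder.* The coefficient of $f$ in (4) is $T\Xi(T)^{-1/\theta}\le R^{-1/\theta}$. The terms with $j>N$ contribute at most $C_M/R$, since $\hat a_N\le1$. Next, $\|\dot y\|\le C_M(1+\hat a_1)$, and $\hat a_1^2\le\Lambda_1=\lambda_1T$. So replacing $Q_\delta(y,y_h)$ by $G(y)$ changes the right-hand side by at most
$$C_M\hat a_1(1+\hat a_1)h/T\le C_M\lambda_1\le C_M/R.$$
Thus $y$ solves (6) with $\|v\|\le C_M(R^{-1/\theta}+R^{-1})$ and
$$u_i=\sum_{j\le N}\dot Y_{ij},\qquad Y_{ij}(\tau)=\frac{\hat a_j}{\hat\lambda_j}P_i(\hat\lambda_j\tau).$$

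*Single integrals.* Put $M_0=1$ and $M_1=M_2=\sqrt M$. The assumption on $I$ gives
$$|\sin\hat\lambda_j\tau|+|p(\hat\lambda_j\tau)|\le C\hat\lambda_j/\Lambda_j,\qquad\tau\in I,\ j\le N.\tag{15}$$
It follows that $|S|\le C$ and
$$|Y_{ij}|\le\frac{C\hat a_j}{M_i\Lambda_j},\qquad|\dot Y_{ij}|\le CM_i\hat a_j.$$
Write $\Delta=t-s$ and $[Y]=Y(t)-Y(s)$. By (13), $|[Y_{ij}]|\le C\min\{\Delta b_j,1/b_j\}$, where $b_j=M_i\Lambda_j^{1/2}$. For $j<N$, consecutive numbers $b_j$ differ by a factor of at least $\sqrt2$. Therefore
$$|U^i_{st}|\le\sum_{j\le N}|[Y_{ij}]|\le C\min\{\Delta^{1/2},1/M_i\}.\tag{16}$$

*Double integrals.* For $i<k$ we have $U^{ik}_{st}=\sum_{j,l\le N}A_{jl}$, where $A_{jl}=\int_s^t(Y_{ij}-Y_{ij}(s))\dot Y_{kl}$. Estimating directly, or after integration by parts, we get
$$|A_{jl}|\le2\Delta\sup|Y_{ij}|\sup|\dot Y_{kl}|,\tag{17}$$
$$|A_{jl}|\le|[Y_{ij}]|\,|[Y_{kl}]|+2\Delta\sup|Y_{kl}|\sup|\dot Y_{ij}|.\tag{18}$$
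Use (17) for $j<l$ and (18) for $j>l$. Lacunarity and (13) give $\sum_{j<l}\hat a_j\hat a_l/\Lambda_j\le2/R$. Together with (16), this yields
$$\sum_{j\ne l}|A_{jl}|\le C\min\{\Delta,M^{-1/2}\}+C\Delta\sqrt M/R.$$
If $i=0$, then (18) bounds $\sum_j|A_{jj}|$ by $C\min\{\Delta,M^{-1/2}\}+C\Delta M^{-1/2}$.

If $(i,k)=(1,2)$, then (17) bounds $\sum_j|A_{jj}|$ by $C\Delta$. Moreover,
$$A_{jj}=\frac{\hat a_j^2}{\hat\lambda_j}\int_s^t(P_1P_2')(\hat\lambda_j\tau)d\tau-Y_{1j}(s)[Y_{2j}],$$
$$(P_1P_2')(u)=\kappa(u)-\kappa(u)\cos2Mu+O(|\sin u|/M).$$
Integration by parts and (15) give
$$\Bigl|\int_s^t\kappa(\hat\lambda_j\tau)\cos(2M\hat\lambda_j\tau)d\tau\Bigr|\le\frac{C\hat\lambda_j}{M\Lambda_j}.$$
By (13), it follows that $|\sum_jA_{jj}-\int_s^tS|\le C/M$.

For $R\ge M$, the hypotheses of Lemma 1(ii) thus hold with $C_0$ independent of $M$. All quantities in (8) other than $\|v\|$ are at most $CM^{-1/2}$. It remains to choose first $M$, and then $R_0$. ∎

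### B. Loss of attractivity

**Lemma 6.** *Let $1/2<\theta<1$. There are $\beta$ and $R$ with the following property. If the sequences are $R$-lacunary and $a_j=R\lambda_j^{1-\theta}$, then (1), (9) has solutions that do not tend to zero and whose initial functions at $t_0=0$ are arbitrarily small.*

*Proof.* Take
$$\gamma=\sigma+1,\qquad p(s)=\frac{1-\cos s}{\nu}-\frac{\sin^3s}{3},\qquad q(s)=(2+\cos s)\cos s.$$
Consider first the periodic system (7) with $u_0=p'$ and $S=\kappa$. Equation (11) has the solution $\xi=2+\cos\tau$. Along it, pairing $\tau$ with $\tau+\pi$, we find
$$\int_0^{2\pi}\frac{u_0}{\xi}=-\int_0^{2\pi}\frac S{\xi^2}=\int_0^{2\pi}\frac{\cos^2\tau\sin^2\tau}{4-\cos^2\tau}d\tau=:b>0.$$
By (12), the multipliers are among $e^{-\nu b}$, $e^{-b}$ and $e^{-\gamma b}$. The period map thus has an attracting fixed point in $\mathcal N$.

Choose a small closed ellipsoid $\mathcal U$ around this point and $\varepsilon>0$ with two properties:

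- the closed $2\varepsilon$-neighbourhood of the image of $\mathcal U$ under the period map lies in $\mathcal U$;
- the closed $\varepsilon$-neighbourhood $\mathcal K$ of the orbits of $\mathcal U$ over one period lies in $\mathcal N$.

Take $M,R_0$ from Lemma 5, with $L=2\pi$ and $H=\varepsilon+\max_{\mathcal K}\|y\|$.

Now rescale at $T=1/\lambda_N$, for any $N$. Then $\Xi(T)\ge a_NT=RT^\theta$. The ratio of the $j$th term of (13) to the $N$th is at most $R^{-(2\theta-1)(N-j)}$ for $j<N$, and at most $R^{-2(j-N)}$ for $j>N$. Also, $\hat a_j/\hat\lambda_j\le R^{-(N-j)/2}$ for $j<N$. Hence, as $R\to\infty$, the functions $\int_0^\tau u_0$ and $S$ given by (14) tend to $p$ and $\kappa$, uniformly in $\tau\in\mathbb R$, in $N$ and in the sequences.

Fix a large $R\ge R_0$. By Lemma 1(i), solutions of the averaged system that start in $\mathcal U$ at a time $2\pi i$ stay within $\varepsilon$ of those of the periodic system for one period. By Lemma 5 and induction, the solution $y$ with a constant initial function in $\mathcal U$ satisfies $y(2\pi i)\in\mathcal U$ for all $i\ge0$. So $x=\Xi(1/\lambda_N)^{-1/\nu}y$ does not tend to zero, while its initial function tends to zero as $N\to\infty$. ∎

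### C. Loss of stability

We now take $\gamma=0$, $p(s)=\sin s$ and $q\equiv A:=10^4\nu$. The first step is to find a solution of (11) that leaves the origin, which corresponds to $\xi=\infty$, and crosses all scales. In the original variables, with all terms of (14) retained and with $s=-t$, equation (11) reads
$$\phi'=\nu\bigl(I'+S_\infty/\phi\bigr),\qquad I(s)=\sum_j\frac{a_j}{\lambda_j}\sin\lambda_js,\qquad S_\infty(s)=A\sum_j\frac{a_j^2}{\lambda_j}\sin^2\lambda_js.\tag{19}$$

**Lemma 7.** *For all $2$-lacunary sequences, the solution of (19) with $\phi(0)=1$ exists and is positive on $[0,\infty)$. Whenever $\Xi(s)\ge1$,*
$$c_1\Xi(s)\le\phi(s)\le c_2\Xi(s),$$
*where $c_1,c_2>0$ depend only on $\nu$.*

*Proof.* Write $\Xi(s)^2=\Xi_1^2+\Xi_2^2$, where $\Xi_1^2$ collects the terms with $\lambda_js>1$. By the Cauchy–Schwarz inequality and lacunarity, these indices contribute at most $2\Xi_1$ to $|I(s)|$. Each remaining term of $I(s)$ lies between $a_js/2$ and $a_js$, so their sum lies between $\Xi_2/2$ and $2\Xi_2$. Also, $\int_0^s\sin^2\lambda t\,dt\ge s/4$ when $\lambda s>1$. Consequently,
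$$I\ge\frac{\Xi_2}2-2\Xi_1,\qquad|I|\le3\Xi,\qquad S_\infty\le\frac{A\Xi^2}s,\qquad\frac A4\Xi_1^2\le\int_0^sS_\infty\le A\Xi^2.\tag{20}$$

While $\phi>0$, the function $V=\phi-\nu I$ satisfies $V(0)=1$ and $V'=\nu S_\infty/\phi\ge0$. If $\Xi_1\le\Xi/8$, then $\phi\ge\nu I\ge\nu\Xi/8$. Otherwise,
$$28\nu^2\Xi^2\le\nu\int_0^sS_\infty=\int_0^s\phi V'\le(V+3\nu\Xi)V,$$
so $V\ge4\nu\Xi$ and $\phi\ge\nu\Xi$. This proves the lower bound.

For the upper bound, fix $s$. On the part of $[0,s]$ where $V\ge1+6\nu\Xi(s)$, we have $\phi\ge V/2$ and hence $(V^2)'\le4\nu S_\infty$. Therefore
$$V(s)^2\le(1+6\nu\Xi(s))^2+4\nu A\Xi(s)^2.$$
The two bounds also show that the solution is global. ∎

**Lemma 8.** *There are $\beta$ and $R$ with the following property. Let the sequences be $R$-lacunary, with $\Xi(T)\ge RT^\theta$ for all large $T$. Then there is $\varepsilon_0>0$ such that (1), (9) has solutions that exceed $\varepsilon_0$ in norm and whose initial functions, given at suitable negative times, are arbitrarily small.*

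*Proof.* Put $L=(4c_2/c_1)^2$ and $T_i=L^i$. We consider the indices $i\ge i_0$, where $i_0$ is so large that $T_i\ge1/\lambda_1$ and $\Xi(T_i)\ge RT_i^\theta$ for all of them. By Lemma 7, $\phi(T_{i+1})\ge4\phi(T_i)$. At time $-T_i$ we describe the point $x$ by the coordinates
$$\eta=\xi/\phi(T_i)-1,\qquad\zeta=\phi(T_i)^{1/\nu}z.$$

*One step.* Rescale at $T_i$, so that $[-T_{i+1},-T_i]$ becomes $[-L,-1]$. All constants chosen in this step are independent of $i$, of $R\ge2$ and of the sequences.

Consider first (7) with the sums (14) extended over all $j$. By (20), $|U^0_{st}|\le6L$ and $0\le S\le AL$. The function $\phi$ gives a solution lying on the fixed segment $c_1\le\xi\le c_2L$ of the ray. Near this segment, the passage from $y$ to $(\eta,\zeta)$ and its inverse have uniformly bounded derivatives, at both ends of the interval. By Lemma 1(i) and (12), the solution map over the interval has the form
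$$(\eta,\zeta)\mapsto(D_{11}\eta+D_{12}\zeta,\ D_{22}\zeta)+O(\eta^2+\|\zeta\|^2),$$
where $D_{11}\ge4$, $\|D_{22}\|\le4^{-1/\nu}$ and $\|D_{12}\|\le C_1$, with $C_1\ge1$.

Define the box $\mathcal U=\{|\eta|\le b,\ \|\zeta\|\le b/C_1\}$. For a small $b\in(0,1/2)$, its image lies in $\|\zeta\|\le2^{-1/\nu}b/C_1$, and its faces $\eta=\pm b$ are sent into $\pm\eta\ge2b$. In addition, the orbits of $\mathcal U$, together with a fixed neighbourhood of them, lie in a fixed compact set $\mathcal K\subset\mathcal N$.

Dropping the terms with $j>N$ changes $U^0$ and $S$ by $O(1/R)$ on $[-L,-1]$. By Lemma 1(i), it changes the orbits by $O(1/R)$. Apply Lemma 5 with $H=1+\max_{\mathcal K}\|y\|$ and a small $\varepsilon\le1$, and fix $M$ and a large $R$. We obtain the following.

Let a solution of (1), (9) with a constant initial function lie in $\mathcal U$ at time $-T_{i+1}$, and let $\|x\|\le H\Xi(T_i)^{-1/\nu}$ up to that time. Then it exists and obeys the same bound up to time $-T_i$. At that time $\|\zeta\|\le b/C_1$, and $\pm\eta>b$ if the solution was on the face $\eta=\pm b$ at time $-T_{i+1}$.

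Since $\Xi$ increases, the bound on $\|x\|$ obtained in one step implies the bound required in the next.

*Shooting.* Let $i>i_0$. At time $-T_i$, take the constant initial functions with $\zeta=0$ and $\eta\in[-b,b]$. The value of $\eta$ at time $-T_{i-1}$ depends continuously on the initial value, and passes from below $-b$ to above $b$. So there is a closed subinterval of initial values whose solutions lie in $\mathcal U$ at time $-T_{i-1}$, with its endpoints sent to the two opposite faces.

Repeating this argument, we find a solution that lies in $\mathcal U$ at time $-T_{i_0}$. Its norm there exceeds $\varepsilon_0=(2\phi(T_{i_0}))^{-1/\nu}$. Its initial function has norm $O(\phi(T_i)^{-1/\nu})$, which tends to zero as $i\to\infty$. ∎

## V. Stability criteria

### A. Criteria for a class of perturbations

**Theorem 3.** *Let (A1)–(A3) hold, let $\omega$ be a frequency vector and $\rho$ a gauge, and define $J_c$ by (5).*

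*(i) The trivial solution of (1) is Lyapunov stable for every $B\in\mathcal B(\omega,\rho)$ if and only if*
$$\liminf_{T\to\infty}J_c(T)=0\quad\text{for every }c>0.$$

*(ii) It is asymptotically stable for every $B\in\mathcal B(\omega,\rho)$ if and only if*
$$\lim_{T\to\infty}J_c(T)=0\quad\text{for every }c>0.$$

*Sufficiency holds without (A3), and gives uniformity in the initial time. When a condition fails, the corresponding property fails for some $B$ at the initial time $t_0=0$.*

*Proof.* Either condition forces $\theta>1/2$. Sufficiency then follows from Theorem 2 and Lemma 4.

For necessity, fix a value of $c$ for which the condition fails. We choose lacunary sequences such that
$$\lambda_j=k_j\cdot\omega,\qquad k_j\in\mathbb Z^d,\qquad a_j\le C\rho(c|k_j|).\tag{21}$$
Then (9) equals $F(\omega t)$, where $F(\vartheta)=\sum_ja_j\beta(k_j\cdot\vartheta)$ has zero mean. Let $D$ be the degree of $\beta$. The terms with $D|k_j|<\ell$ form a polynomial with harmonics $|k|<\ell$. By lacunarity, the other terms add up to at most $C\rho(c\ell/D)$. Thus
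$$B_\vartheta(t)=F(\vartheta+\omega t)\in\mathcal B(\omega,\rho)\quad\text{for every }\vartheta\in\mathbb T^d.$$

*Necessity in (i).* Suppose that $\liminf J_c>0$, and take $\beta,R$ from Lemma 8. For large integers $l$, put
$$\Theta_l=\max\{1/|k\cdot\omega|:\ k\ne0,\ \rho(c|k|)\ge R^{-l}\}.$$
This sequence is nondecreasing and unbounded, and $\alpha(s)<R^{-l}$ for $s>\Theta_l$. Choose $l_1$ with $\Theta_{l_1}\ge R$, and let $l_{j+1}$ be the least $l$ with $\Theta_l\ge R\Theta_{l_j}$. The sequences $a_j=R^{-l_j}$, $\lambda_j=1/\Theta_{l_j}$ are $R$-lacunary and satisfy (21).

If $s>1/\lambda_j$, then $Rs>\Theta_{l_{j+1}-1}$, so $\alpha(Rs)<Ra_{j+1}$. For $s\le1/\lambda_1$ we use $\alpha\le Ca_1$. Therefore
$$\int_0^T\alpha^2\le R\int_0^T\alpha(Rs)^2ds\le C\sum_ja_j^2\min\{T,1/\lambda_j\},$$
that is, $J_c(T)\le C\Xi(T)^2T^{-2\theta}$. After multiplying all $a_j$ by one large constant, we have $\Xi(T)\ge RT^\theta$ for large $T$. Lemma 8 now applies.

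It remains to pass to a fixed initial time. For $0<\delta<\varepsilon_0$, let $\mathcal O_\delta$ be the set of $\vartheta$ for which the system with $B_\vartheta$ has a solution that satisfies $\|x_0\|_h<\delta$ and later exceeds $\varepsilon_0$ in norm. This set is open by continuous dependence. It is nonempty by Lemma 8 and a shift of time.

It is also dense. Let $\mathcal V\subset\mathbb T^d$ be open and nonempty. By minimality of the linear flow, there is $T_{\mathcal V}$ such that every orbit segment of length $T_{\mathcal V}$ meets $\mathcal V$. By Gronwall's inequality, there is $\delta'>0$ such that $\|x_0\|_h<\delta'$ implies $\|x\|<\delta$ on $[-h,T_{\mathcal V}]$, for all $\vartheta$. Take $\vartheta\in\mathcal O_{\delta'}$ and $s\in[0,T_{\mathcal V}]$ with $\vartheta+\omega s\in\mathcal V$. Restarting the escaping solution at time $s$ shows that $\vartheta+\omega s\in\mathcal O_\delta$.

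By Baire's theorem, the nested sets $\mathcal O_\delta$ have a residual intersection. For $\vartheta$ in this intersection, the trivial solution is unstable at $t_0=0$.

*Necessity in (ii).* Suppose that $\limsup J_c>0$. In view of (i), we may assume $\liminf J_c=0$, so $\theta>1/2$. Since $\alpha\to0$, we also have $\theta<1$. The relation $\alpha(T)=o(T^{\theta-1})$ would imply $J_c\to0$. Hence $\alpha(T)\ge c'T^{\theta-1}$ for some $c'>0$ and arbitrarily large $T$.

For each such $T$, take $k$ realizing $K(T)$, with $\lambda=k\cdot\omega\in(0,1/T]$. Then $\rho(c|k|)\ge c'\lambda^{1-\theta}$. Take $\beta,R$ from Lemma 6, and put $a_j=R\lambda_j^{1-\theta}$ along a sufficiently sparse sequence of these frequencies. The sequences are $R$-lacunary and satisfy (21). By Lemma 6, the trivial solution is not attractive. ∎

For $\sigma\ge\mu$ both conditions hold in every class, and for $\sigma\le(\mu+1)/2$ both fail in every class. The frequencies matter only in the range (2).

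### B. The role of the frequencies

In the three corollaries below, (A1)–(A3) and (2) hold, and $B(t)=F(\omega t)$ with $F$ of zero mean. For power gauges the value of $c$ is immaterial, and we take $c=1$. Define
$$\psi(x)=\min\bigl(\{1\}\cup\{|k\cdot\omega|:0<|k|<x\}\bigr).$$
Then $\psi(K(T))\ge1/T$ for $T\ge1$. So the gauge $\rho=\psi^{1-\theta}$ gives $J_1(T)\ge1$ for $T\ge1$, and Theorem 3 shows that
$$\text{for every }\omega,\text{ some }B\in\mathcal B(\omega,\psi^{1-\theta})\text{ makes the trivial solution unstable.}\tag{22}$$

**Corollary 1.** *Fix $\omega$. The trivial solution is Lyapunov stable for all $F\in C^\infty$ if and only if $\hat w(\omega)<\infty$. It is asymptotically stable for all $F\in C^\infty$ if and only if $w(\omega)<\infty$.*

*Proof.* If $\hat w<\infty$, there are $\epsilon>0$ and $s_i\to\infty$ with $K(s_i)\ge s_i^\epsilon$. For $\rho(x)=x^{-r}$, this gives $\int_0^T\alpha^2\le s_i+Ts_i^{-2r\epsilon}$. Hence
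$$J_1(s_i^{1+2r\epsilon})\le2s_i^{1-(2\theta-1)(1+2r\epsilon)},$$
which tends to zero if $r$ is large. If $w<\infty$, then $K(s)\ge s^\epsilon$ for all large $s$. So $\alpha^2$ is integrable for large $r$, and $J_1\to0$. In both cases Theorem 3 applies, since $C^\infty\subset\mathcal C^r$.

If $\hat w=\infty$, then $K(T)=T^{o(1)}$, so $\psi$ decreases faster than every power. The perturbation in (22) is then smooth.

If $w=\infty$, choose $T_i\to\infty$ such that $K_i=K(T_i)$ increases strictly and $T_i\ge K_i^i$. Put $K_0=0$ and $\rho=T_i^{\theta-1}$ on $(K_{i-1},K_i]$. This gauge decreases faster than every power, and $J_1(T_i)\ge1$. Apply Theorem 3(ii). ∎

**Corollary 2.** *Let $d=2$ and $r>0$. The trivial solution is Lyapunov stable for all frequency vectors $\omega$ and all $F\in\mathcal C^r$ if and only if (3) holds. In particular, it is stable for all $\omega$ and all $F\in C^\infty$.*

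*Proof.* Inequality (3) is equivalent to $(2\theta-1)(1+2r)\ge1$. Assume that it holds.

Let $s_i\to\infty$ be the jump points of $K$, and let $s>s_i$. Take $k,k'$ realizing $K(s_i)$ and $K(s)$. Then $|k'|>|k|$ and $|k'\cdot\omega|<|k\cdot\omega|\le1/s_i$, so $k$ and $k'$ are not collinear. Hence
$$|\omega_2|\le|\omega_2\det(k,k')|=|k_1(k'\cdot\omega)-k_1'(k\cdot\omega)|\le2K(s)/s_i.$$
It follows that $\int_0^TK^{-2r}\le o(s_i)+CTs_i^{-2r}$. For $T=\epsilon s_i^{1+2r}$ we obtain
$$J_1(T)\le\epsilon^{1-2\theta}\bigl(o(1)+C\epsilon\bigr).$$
Since $\theta<1$ and $\epsilon>0$ is arbitrary, $\liminf J_1=0$.

Conversely, take $\omega=(1,\omega_2)$, where $\omega_2\in(0,1)$ has continued fraction denominators with $q_{i+1}\ge e^{q_i}$. Then $K(s)\le q_i$ for $s\le q_{i+1}$. For $q_i\le T\le q_{i+1}$,
$$\int_0^TK^{-2r}\ge\max\{q_iq_{i-1}^{-2r},\,Tq_i^{-2r}\}\ge T^{1/(1+2r)}(\log T)^{-2r}.$$
The last step uses the geometric mean with weights $2r/(1+2r)$ and $1/(1+2r)$. If (3) fails, then $J_1\to\infty$, and Theorem 3(i) gives instability. ∎

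**Corollary 3.** *Let $d\ge3$. For every gauge $\rho$ there are a frequency vector $\omega\in\mathbb R^d$ and a matrix $B\in\mathcal B(\omega,\rho)$ for which the trivial solution is unstable. In particular, $F$ may be real analytic.*

*Proof.* We use the theorem of Khintchine and Jarník, see [13] or [18, Theorems 1.1 and 1.7]. For $d\ge3$ and any positive nonincreasing function $\Psi$, it provides a frequency vector with $\psi(x)\le\Psi(x)$ for all large $x$. Take $\Psi=\rho^{1/(1-\theta)}$. Then $\mathcal B(\omega,\psi^{1-\theta})\subset\mathcal B(\omega,\rho)$, and (22) applies. ∎

## VI. Example

Take the example of [5], lower the order of its perturbation from five to four, and allow a full $2\times2$ matrix $F$ with zero mean:
$$\begin{pmatrix}\dot x_1(t)\\\dot x_2(t)\end{pmatrix}=\begin{pmatrix}x_2^5(t)\\-x_1^5(t)-x_2^5(t-h)\end{pmatrix}+F(\omega t)\begin{pmatrix}x_1^4(t-h)\\x_2^4(t)\end{pmatrix}.$$
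Assumption (A1) follows from LaSalle's principle with the function $x_1^6+x_2^6$. Assumption (A3) holds at $x_*=(1,1)^T$. Here $\theta=3/4$, and condition (3) reads $r\ge1/2$.

For the frequencies $(1,\sqrt2)$ used in [5], $K(T)$ lies between two positive multiples of $T$ for $T\ge1$. In the class $\mathcal C^r$ we therefore have $J_1\to0$ if $r>1/4$, and $\liminf J_1>0$ otherwise. Table I lists the conclusions, which hold for every $h\ge0$.

**Table I.** Behaviour of the trivial solution.

| Frequencies | Class of $F$ | Conclusion |
|---|---|---|
| $(1,\sqrt2)$ | $\mathcal C^r$, $r>1/4$ | asymptotically stable for all $F$ |
| $(1,\sqrt2)$ | $\mathcal C^r$, $r\le1/4$ | unstable for some $F$ |
| any two | $\mathcal C^r$, $r\ge1/2$ | stable for all $F$ |
| a suitable pair | $\mathcal C^r$, $r<1/2$ | unstable for some $F$ |
| any two with Liouville ratio | $C^\infty$ | stable for all $F$, not attractive for some |
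| a suitable triple | analytic | unstable for some $F$ |

## VII. Concluding remarks

For systems satisfying (A1)–(A3), the single function (5) decides which classes of quasi-periodic perturbations with zero mean are harmless. Asymptotic stability requires it to be small at all large time scales, and Lyapunov stability only along a sequence of them. In the range (2), sufficiently smooth perturbations with two frequencies always leave such a sequence, while those with three need not. Thus the condition $\sigma\ge\mu$ of Theorem 1(b) cannot be relaxed by smoothness assumptions alone.

The necessity statements concern whole classes of full matrices. For an individual $B$, for matrices with a prescribed pattern of zeros, and for systems that violate (A3), only the sufficient conditions are claimed.

## References

[1] A. Yu. Aleksandrov, "The stability of equilibrium of non-stationary systems," *J. Appl. Math. Mech.*, vol. 60, no. 2, pp. 199–203, 1996.

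[2] A. Yu. Aleksandrov and A. P. Zhabko, "On the asymptotic stability of solutions of nonlinear systems with delay," *Siberian Math. J.*, vol. 53, no. 3, pp. 393–403, 2012.

[3] A. Yu. Aleksandrov, E. B. Aleksandrova, and A. P. Zhabko, "Asymptotic stability conditions and estimates of solutions for nonlinear multiconnected time-delay systems," *Circuits Systems Signal Process.*, vol. 35, no. 10, pp. 3531–3554, 2016.

[4] A. P. Zhabko and I. V. Alexandrova, "Complete type functionals for homogeneous time delay systems," *Automatica*, vol. 125, 109456, 2021.

[5] G. Portilla, I. V. Alexandrova, and S. Mondié, "Lyapunov–Krasovskii functionals for some classes of nonlinear time delay systems," arXiv preprint, May 2021.

[6] A. Aleksandrov, D. Efimov, and E. Fridman, "Stability of homogeneous systems with distributed delay and time-varying perturbations," *Automatica*, vol. 153, 111058, 2023.

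[7] L. Moreau and D. Aeyels, "Trajectory-based local approximations of ordinary differential equations," *SIAM J. Control Optim.*, vol. 41, no. 6, pp. 1922–1945, 2003.

[8] L. C. Young, "General inequalities for Stieltjes integrals and the convergence of Fourier series," *Math. Ann.*, vol. 115, pp. 581–612, 1938.

[9] A. M. Davie, "Differential equations driven by rough paths: an approach via discrete approximation," *Appl. Math. Res. Express*, abm009, 2008.

[10] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, pp. 241–256, 1987.

[11] T. J. Lyons, "Differential equations driven by rough signals," *Rev. Mat. Iberoamericana*, vol. 14, no. 2, pp. 215–310, 1998.

[12] P. K. Friz and M. Hairer, *A Course on Rough Paths*, 2nd ed. Springer, 2020.

[13] N. G. Moshchevitin, "Khintchine's singular Diophantine systems and their applications," *Russian Math. Surveys*, vol. 65, no. 3, pp. 433–511, 2010; arXiv:0912.4503.

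[14] J.-C. Yoccoz, "Centralisateurs et conjugaison différentiable des difféomorphismes du cercle," *Astérisque*, no. 231, 1995.

[15] G. Farré and B. Fayad, "Instabilities for analytic quasi-periodic invariant tori," arXiv:1912.01575, 2019.

[16] S. M. Nikol'skii, *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[17] H. J. Sussmann, "On the gap between deterministic and stochastic ordinary differential equations," *Ann. Probab.*, vol. 6, no. 1, pp. 19–41, 1978.

[18] D. Kleinbock, N. Moshchevitin, and B. Weiss, "Singular vectors on manifolds and fractals," arXiv:1912.13070, 2019.
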